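# Causal Fairness and Pareto Dominance: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Nilforoshan, Gaebler, Shroff, and Goel (2022) argued that, for almost every distribution, a policy satisfying any of three causal fairness criteria is strongly Pareto dominated. Their proof rests on a long measure-theoretic development. Here we give a short, self-contained one. For counterfactual equalized odds and conditional principal fairness, we swap outcomes between accepted and rejected members of one group and use monotonicity. For path-specific fairness with $k$ groups, we compare $2k$ equations with $k$ thresholds. The argument also exposes two corner cases in which the published statement is false. We give a counterexample for each, and prove the theorem with only these cases set aside.

## 1. Introduction

Suppose a college has room for half of its applicants and wants an admissions rule that is fair in a causal sense. It might ask that applicants with the same potential outcomes be admitted at equal rates across groups (Coston et al., 2020; Imai & Jiang, 2023), in the spirit of equalized odds (Hardt et al., 2016). Or it might ask that admission rates survive a counterfactual change of group (Kusner et al., 2017; Nabi & Shpitser, 2018; Chiappa, 2019). According to the main theorem of Nilforoshan et al. (2022), either choice is almost always wasteful: some other rule is strictly preferred by every stakeholder in a broad class. "Almost always" refers to prevalence, an infinite-dimensional substitute for full Lebesgue measure (Christensen, 1972; Hunt et al., 1992; Anderson & Zame, 2001).

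This conclusion reappears in Corbett-Davies et al. (2023). Later work has described related Pareto frontiers (Wilms & Heitz, 2026) and proved genericity results with finitely many strata (Yang et al., 2026), but we know of no different proof of the theorem. After reducing to threshold policies, the original proof passes through sixteen lemmas and three corollaries. These construct measures of maximal support, compare conditional expectations across measures, and establish generic absolute continuity and overlap.

Here we show that this machinery can be avoided. We recall the fairness criteria in Section 2. In Section 3 we state the theorem, describe two necessary corrections, and outline the argument. Appendices A and B contain the whole proof, and the only nonelementary fact they cite is that a countable union of shy sets is shy. Appendix C treats the corner cases and is not needed for the proof.

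Several ideas come from Nilforoshan et al.: the reduction to threshold policies, the use of finite-dimensional perturbations, the observation that fairness ties the groups' thresholds together, and the heuristic of counting constraints. Covering a Lipschitz image to prove prevalence is a standard device (Sauer et al., 1991). What we add is a localization of the thresholds to rational boxes, together with perturbations whose effect is the same throughout a box.

## 2. Causal Criteria for Fair Decisions

### 2.1 Setting

We work in the model of Nilforoshan et al. An individual has covariates $X\in\mathcal X\subseteq\mathbb R^n$, group $A=\alpha(X)\in\mathcal A$, and reduced covariates $W=\omega(X)$. The number of groups is $k$, with $2\le k<\infty$. The potential outcomes $Y(0),Y(1)$ lie in a set $\mathcal Y\subseteq\mathbb R$ with at least two points. Functions and events are Borel throughout.

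A *policy* is a function $d:\mathcal X\to[0,1]$. It yields the decision $D=\mathbf 1_{U_D\le d(X)}$, where $U_D$ is uniform on $[0,1]$ and independent of everything else. We fix a budget $0<b<1$ and call $d$ *feasible* if $\mathbb E[d(X)]\le b$.

### 2.2 Conditioning on Potential Outcomes

**Definition 1.** A policy satisfies *counterfactual equalized odds* if $D\perp\!\!\!\perp A\mid Y(1)$, and *conditional principal fairness* if $D\perp\!\!\!\perp A\mid Y(0),Y(1),W$.

For the college, $Y(1)$ might record whether an applicant would graduate if admitted.

### 2.3 Altering Protected Attributes

Given a set $\Pi$ of causal paths, let $X_a=X_{\Pi,A,a}$ be the covariates an individual would have if their group were set to $a$ along $\Pi$. The observed covariates are $X=X_A$. Only the joint distribution of $(A,(X_a)_a)$ matters below. It lives on $\mathcal A\times\prod_a\mathcal X_a$, where $\mathcal X_a=\mathcal X$ as in the original proof. Our arguments apply equally with $\mathcal X_a=\alpha^{-1}(a)$.

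**Definition 2.** A policy satisfies *path-specific fairness* if $\mathbb E[d(X_a)\mid W]=\mathbb E[d(X)\mid W]$ for every $a\in\mathcal A$.

## 3. The Structure of Undominated Policies

### 3.1 Pareto Dominance and Threshold Policies

Let $\mathcal U$ be a nonempty set of utility functions $\mathcal X\to\mathbb R$. We assume throughout that $\mathcal U$ is *consistent modulo $\alpha$*: its members have the same sign at each point, and they order the points of each group in the same way. We fix one $u\in\mathcal U$.

**Definition 3.** A policy $d$ is *strongly Pareto dominated* if some feasible $d'$ has $\mathbb E[(d'(X)-d(X))\,v(X)]>0$ for every $v\in\mathcal U$.

When $v(X)$ is integrable, this says that $d'$ has greater expected utility. Writing it as a difference spares us an integrability assumption.

**Definition 4.** A distribution of $X$, alone or jointly with potential outcomes, is *fine* if $v(X)$ has a density for every $v\in\mathcal U$. A distribution of $(A,(X_a)_a)$ is *fine* if each vector $(v(X_a))_a$ has a density; the laws of $X$ and of each $X_a$ are then fine. A set $S\subseteq\mathcal X$ is *possible* if some fine law of $X$ gives it positive probability.

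For $t\in T=[-\infty,\infty]^{\mathcal A}$, define the *threshold policy*
$$d_t(x)=\mathbf 1_{u(x)>t_{\alpha(x)}}.$$
The next proposition is due to Nilforoshan et al. We reprove it in Appendix A.

**Proposition 1.** *Let the law of $X$ be fine, and let $d$ be feasible and not strongly Pareto dominated. Then $d(X)=d_t(X)$ a.s. for some $t\ge0$, and*
$$\mathbb E[d_t(X)]=\min\bigl(b,\Pr(u(X)>0)\bigr).\tag{1}$$

### 3.2 Fair Policies under Generic Distributions

We first name the two corner cases.

**Definition 5.** The map $\omega$ *reveals the sign of $u$* if there is a proper subset $\Gamma\subsetneq\operatorname{Img}(\omega)$ such that $\mathbf 1_{u(X)>0}=\mathbf 1_{W\in\Gamma}$ a.s. under every fine law.

**Definition 6.** Under a given distribution of $(A,(X_a)_a)$, a policy $d$ is *patched* if $d(X)=d_t(X)$ a.s. for some $t$, yet no $t$ satisfies $d(X_a)=d_t(X_a)$ a.s. for all $a$.

A patched policy is a threshold policy altered on a set that the observed covariates almost never visit but the counterfactual ones do. The meaning of "almost every" is recalled in Appendix B.1.

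**Theorem 1.** *Let $\{\alpha=a,\ u>0\}$ be possible for every $a\in\mathcal A$.*

1. *For almost every fine distribution of $(X,Y(1))$, each feasible policy satisfying counterfactual equalized odds is strongly Pareto dominated.*
2. *Let $\operatorname{Img}(\omega)$ be finite, and let $\{\alpha=a,\ \omega=w\}$ be possible for all $a\in\mathcal A$ and $w\in\operatorname{Img}(\omega)$. Unless $\omega$ reveals the sign of $u$, for almost every fine distribution of $(X,Y(0),Y(1))$, each feasible policy satisfying conditional principal fairness is strongly Pareto dominated.*
3. *Let there be $w_0\ne w_1$ such that every $\{\alpha=a,\ \omega=w_i\}$ is possible. For almost every fine distribution of $(A,(X_a)_a)$, each feasible policy satisfying path-specific fairness is strongly Pareto dominated, unless it is patched.*

Without the two "unless" clauses, this is Theorem 1 of Nilforoshan et al., except that their third part also assumes $\operatorname{Img}(\omega)$ is finite. Neither clause can be deleted, so the statement as printed is false.

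**Proposition 2.** *Assume the hypotheses of the relevant part of Theorem 1.*

1. *Whenever $\omega$ reveals the sign of $u$, the conclusion of part 2 fails. This case does occur.*
2. *There is a setting in which part 3 fails without its last clause.*
3. *If all fine laws of $X$ are absolutely continuous with respect to one fine law, then almost every distribution admits no patched policy. Part 3 then holds without its last clause.*

Part 2 thus covers every case in which the published claim is true. The clause in part 3 makes explicit a step of the original proof, which treats a policy that is a.s. a threshold policy as that threshold policy. The hypothesis of Proposition 2(3) holds, for instance, when $X$ consists of a group and a real test score, and every utility has a continuous positive derivative in the score. The fine laws are then those under which the score has a density.

The proof of Theorem 1 has three steps. First, we confine the thresholds to one of countably many boxes. This gives a set $H$ of applicants admitted by every policy in the box, and a set $L$ rejected by all of them.

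Second, for parts 1 and 2, we swap outcomes between $H$ and $L$ within one group. The swap does not change the law of $X$, so it does not change the budget equation (1). It does raise that group's admission rate among would-be graduates and lower it among the rest. If the group's threshold stays put or falls, fairness among graduates forces every other group to admit more, and (1) fails. If it rises, fairness among the rest forces every other group to admit fewer, and (1) fails again.

Third, for part 3, we move counterfactuals from $L$ to $H$. This shifts $2k$ fairness equations independently, and $k$ thresholds can compensate for only a null set of shifts.

## 4. Discussion

The savings have identifiable sources. Boxes replace measures of maximal support, since a perturbation now needs to work for only one box. Compactness of the boxes gives measurability without estimates on conditional expectations. The outcome swap removes the need to show that a candidate policy is unique, and with it the need for generic absolute continuity. The original proof also relabels outcomes, but only at negative utilities and only to handle the policy $\mathbf 1_{u>0}$. The two-sided swap treats that policy together with the others.

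The corner cases leave the practical message largely intact. In the first, the criterion conditions on the best unconstrained decision itself. In the second, a policy meets the criterion through its treatment of applicants who never appear.

## A. Proof of Proposition 1

We use the Neyman–Pearson exchange argument, as Nilforoshan et al. do. Note that $u(X)$ has no atoms.

We have $d\le\mathbf 1_{u>0}$ a.s., since otherwise $d\,\mathbf 1_{u>0}$ would strongly dominate $d$. Hence $\mathbb E[d]\le\min(b,\Pr(u>0))$. Equality holds, since otherwise $d+\epsilon(1-d)\mathbf 1_{u>0}$ would be feasible for small $\epsilon>0$ and would strongly dominate $d$.

Let $t_a$ be the least element of $[0,\infty]$ such that $d=1$ a.s. on $\{\alpha=a,\ u>t_a\}$. For $0<q<t_a$, put
$$f=d\,\mathbf 1_{\alpha=a,\ 0<u\le q},\qquad g=(1-d)\,\mathbf 1_{\alpha=a,\ u>q},$$
so that $\mathbb E[g]>0$. Then $d'=d+\mathbb E[f]\,g-\mathbb E[g]\,f$ is a policy with the same mean as $d$.

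For $v\in\mathcal U$, consistency gives $0<v(x)<v(x')$ whenever $f(x)g(x')>0$. In particular $fv$ is bounded. With $X'$ an independent copy of $X$,
$$\mathbb E[(d'-d)v]=\mathbb E\bigl[f(X)\,g(X')\,(v(X')-v(X))\bigr].$$
If $\mathbb E[f]>0$, this is positive for every $v$, and $d$ is strongly dominated. So $\mathbb E[f]=0$. Letting $q\uparrow t_a$ shows that $d=0$ a.s. on $\{\alpha=a,\ u<t_a\}$. Thus $d=d_t$ a.s. ∎

## B. Shy Sets and the Proof of Theorem 1

### B.1 Shyness

Let $\mathcal K$ be $\mathcal X\times\mathcal Y$, $\mathcal X\times\mathcal Y^2$, or $\mathcal A\times\prod_a\mathcal X_a$, according to the part of the theorem. Let $\mathbf M$ be the Banach space of finite signed measures on $\mathcal K$ under the total variation norm, and let $\mathbf Q\subseteq\mathbf M$ be the set of fine distributions. Fineness asks that certain fixed sets be null, so $\mathbf Q$ is closed and convex.

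**Definition B.1** (Anderson & Zame, 2001). A universally measurable set $\mathbf E\subseteq\mathbf Q$ is *shy* if, for each $\mu_*\in\mathbf Q$ and $\epsilon\in(0,1]$, some regular Borel probability measure with compact support in $(1-\epsilon)\mu_*+\epsilon\mathbf Q$ vanishes on every translate of $\mathbf E$. Subsets of such sets are also called shy. A property holds for *almost every* $\mu\in\mathbf Q$ if it fails only on a shy set.

The general definition also confines the support to a given neighborhood of $\mu_*$. Since $\mathbf Q$ is bounded, shrinking $\epsilon$ achieves this. Anderson and Zame prove that, in a completely metrizable convex set such as $\mathbf Q$, *a countable union of shy sets is shy*. The next lemma is a form of their finite-dimensional test for shyness.

**Lemma B.1.** *Let $\mathbf E\subseteq\mathbf Q$ be Borel, and let $\nu_j=\mu_j^+-\mu_j^-$ with $\mu_j^\pm\in\mathbf Q$, for $j=1,\dots,m$. If $\{s\in\mathbb R^m:\mu+\sum_js_j\nu_j\in\mathbf E\}$ is Lebesgue null for every $\mu\in\mathbf E$, then $\mathbf E$ is shy.*

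*Proof.* Push the uniform distribution on $[0,1]^m$ forward by
$$\Phi(s)=(1-\epsilon)\mu_*+\frac\epsilon m\sum_j(\mu_j^-+s_j\nu_j).$$
The result is regular and has compact support in $(1-\epsilon)\mu_*+\epsilon\mathbf Q$. Suppose a translate $\mathbf E+\sigma$ contains some $\Phi(s^0)$, and put $\mu=\Phi(s^0)-\sigma\in\mathbf E$. Then $\Phi(s)\in\mathbf E+\sigma$ exactly when $\mu+\frac\epsilon m\sum_j(s_j-s_j^0)\nu_j\in\mathbf E$. This holds only for a null set of $s$. ∎

**Corollary B.1.** *Let $S$ be an event and $c\in\mathbb R$. If $\mu(S)\ne c$ for some $\mu\in\mathbf Q$, then $\mu(S)\ne c$ for almost every $\mu\in\mathbf Q$.*

*Proof.* The set $\mathbf E=\{\mu\in\mathbf Q:\mu(S)=c\}$ is closed. If it is nonempty, apply Lemma B.1 with $m=1$, $\mu^-\in\mathbf E$, and $\mu^+\notin\mathbf E$. Only $s=0$ gives a point of $\mathbf E$. ∎

### B.2 Boxes of Thresholds

Conditioning on an event preserves fineness. For each possible set $S$, we may therefore fix a fine law $\rho_S$ concentrated on $S$.

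A *box* is a set $B=\prod_a[p_a,q_a]\subseteq T$ whose endpoints are rational or infinite. There are countably many boxes, and each is compact. Every $d_t$ with $t\in B$ equals $1$ on $H_B=\{d_q=1\}$ and $0$ on $L_B=\{d_p=0\}$.

**Lemma B.2.** *Let $Z$ be $X$ or one of the $X_a$, and let $S$ be an event.*

1. *The map $(\mu,t)\mapsto\mathbb E_\mu[d_t(Z)\mathbf 1_S]$ is continuous on $\mathbf Q\times T$.*
2. *If $d_t(Z)$ is not $\mu$-a.s. constant on $S$, then $\mu(S,\,Z\in H_B)>0$ and $\mu(S,\,Z\in L_B)>0$ for all sufficiently small boxes $B\ni t$.*

*Proof.* The map is 1-Lipschitz in $\mu$ for every $t$. It is continuous in $t$ by dominated convergence, because $u(Z)$ has no atoms. This proves (1). The probabilities in (2) are $\mathbb E_\mu[d_q(Z)\mathbf 1_S]$ and $\mathbb E_\mu[(1-d_p(Z))\mathbf 1_S]$. They are positive at $p=q=t$, and hence nearby. ∎

### B.3 Proof of Parts 1 and 2

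In part 2, write $Y=(Y(0),Y(1))$. In part 1, write $Y=Y(1)$ and take $\omega$ constant. A constant $\omega$ does not reveal the sign of $u$, since $\{u>0\}$ is possible. Both criteria now read $D\perp\!\!\!\perp A\mid Y,W$.

Fix distinct values $y_0,y_1$ of $Y$. Let $\mathbf Q'$ consist of the $\mu\in\mathbf Q$ that give positive mass to each *cell* $\{A=a,W=w,Y=y_i\}$. It is open in $\mathbf Q$. By Corollary B.1, applied with $\rho_{\{\alpha=a,\,\omega=w\}}\otimes\delta_{y_i}$, it contains almost every $\mu$. For $\mu\in\mathbf Q'$, define the rates
$$r_{a,w,i}(\mu,t)=\mathbb E_\mu[d_t(X)\mid A=a,W=w,Y=y_i].$$
For fixed $\mu$, this is a nonincreasing function of $t_a$ alone. Call $t$ *balanced* for $\mu$ if (1) holds and, for each $w$ and $i$, the rate does not depend on $a$.

**Lemma B.3.** *For almost every $\mu$ and every $t$ balanced for $\mu$, the decision $d_t(X)$ is a.s. constant on each event $\{A=a,W=w\}$.*

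*Proof.* Fix $a$, $w$, and a box $B$ for which both
$$H=H_B\cap\{\alpha=a,\ \omega=w\},\qquad L=L_B\cap\{\alpha=a,\ \omega=w\}$$
are possible. Let $\mathbf E$ be the set of $\mu\in\mathbf Q'$ having a balanced $t\in B$. By Lemma B.2(2), these countably many sets contain every exception in $\mathbf Q'$, so it suffices to show that $\mathbf E$ is shy.

By Lemma B.2(1), $\mathbf E$ is the projection of a closed subset of $\mathbf Q'\times B$. As $B$ is compact, $\mathbf E$ is closed in $\mathbf Q'$, and hence Borel.

Consider the outcome swap
$$\nu=\tfrac12(\rho_H\otimes\delta_{y_1}+\rho_L\otimes\delta_{y_0})-\tfrac12(\rho_H\otimes\delta_{y_0}+\rho_L\otimes\delta_{y_1}).$$
Adding $s\nu$ with $s>0$ preserves the law of $X$, the mass of every cell, and the rates of all groups other than $a$. For thresholds in $B$, it strictly raises $r_{a,w,1}$ and strictly lowers $r_{a,w,0}$.

Suppose that $\mu$ and $\mu'=\mu+s\nu$, with $s>0$, both lie in $\mathbf E$. Let $t,t'\in B$ be balanced for $\mu,\mu'$ respectively. Since $X$ has the same law under both, (1) gives
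$$\mathbb E_\mu[d_{t'}(X)]=\mathbb E_\mu[d_t(X)].\tag{2}$$
If $t'_a\le t_a$, then for every $a'\ne a$,
$$
\begin{aligned}
r_{a',w,1}(\mu,t')&=r_{a',w,1}(\mu',t')=r_{a,w,1}(\mu',t')\\
&>r_{a,w,1}(\mu,t')\ge r_{a,w,1}(\mu,t)=r_{a',w,1}(\mu,t).
\end{aligned}
$$
Hence $t'_{a'}<t_{a'}$ for all $a'\neq a$. So $d_{t'}\ge d_t$ everywhere, and the two differ with positive $\mu$-probability. This contradicts (2). If $t'_a>t_a$, the same chain with $i=0$ has its inequalities reversed, and (2) is again contradicted.

Each line parallel to $\nu$ therefore meets $\mathbf E$ at most once. By Lemma B.1, $\mathbf E$ is shy. ∎

*Proof of parts 1 and 2.* By Corollary B.1, almost every $\mu$ satisfies
$$\mu(W\in\Gamma)\ne b,\qquad\mu\bigl(\mathbf 1_{W\in\Gamma}\ne\mathbf 1_{u(X)>0}\bigr)\ne0\tag{3}$$
for each of the finitely many $\Gamma\subsetneq\operatorname{Img}(\omega)$. Indeed, a fine law concentrated on a value $w\notin\Gamma$ satisfies the first condition. Some fine law satisfies the second, because $\omega$ does not reveal the sign of $u$.

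Take $\mu\in\mathbf Q'$ satisfying (3) and the conclusion of Lemma B.3. Suppose $d$ is feasible, fair, and not strongly Pareto dominated. By Proposition 1 and fairness, $d=d_t$ a.s. for a balanced $t\ge0$.

On $\{A=a,W=w\}$, the decision $d_t(X)\in\{0,1\}$ is a.s. equal to $r_{a,w,0}(\mu,t)$, which does not depend on $a$. Hence $d_t(X)=\mathbf 1_{W\in\Gamma}$ a.s. for some $\Gamma$, and $\Gamma$ is proper because $b<1$. By (1) and the first condition in (3), $\mathbb E_\mu[d_t(X)]=\mu(u(X)>0)$. Since $d_t\le\mathbf 1_{u>0}$, these two functions agree a.s. This contradicts the second condition in (3). ∎

### B.4 Proof of Part 3

**Lemma B.4.** *For almost every $\mu$, no threshold policy with $0<\mathbb E_\mu[d_t(X)]<1$ satisfies path-specific fairness.*

*Proof.* Define $F(\mu,t)\in\mathbb R^{2k}$, linear in $\mu$, by
$$F_{a,i}(\mu,t)=\int\bigl(d_t(X_a)-d_t(X)\bigr)\mathbf 1_{W=w_i}\,d\mu .$$
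If $d_t$ is fair and $0<\mathbb E_\mu[d_t(X)]<1$, then $F(\mu,t)=0$ and $0<\mathbb E_\mu[d_t(X_a)]<1$ for all $a$. By Lemma B.2(2), $t$ then lies in a box $B$ for which all the sets $H_a=H_B\cap\mathcal X_a$ and $L_a=L_B\cap\mathcal X_a$ are possible.

It therefore suffices to fix such a box and show that
$$\mathbf E=\{\mu\in\mathbf Q:F(\mu,t)=0\text{ for some }t\in B\}$$
is shy. This set is closed, by Lemma B.2(1) and the compactness of $B$.

For each $(a,i)$, define $\mu^+_{a,i}$ as follows. The group $A$ is a fixed group other than $a$. The counterfactuals are independent, with $X_a\sim\rho_{H_a}$ and $X_{a'}\sim\rho_{\{\alpha=a',\,\omega=w_i\}}$ for $a'\ne a$. Define $\mu^-_{a,i}$ identically, but with $X_a\sim\rho_{L_a}$.

Both distributions are fine, by independence. Both have $W=w_i$ a.s., and they differ only in the law of $X_a$, which is not the observed coordinate. So $\nu_{a,i}=\mu^+_{a,i}-\mu^-_{a,i}$ has $F(\nu_{a,i},t)$ equal to the $(a,i)$-th unit vector, for every $t\in B$. Thus
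$$F\Bigl(\mu+\sum_{a,i}s_{a,i}\nu_{a,i},\ t\Bigr)=F(\mu,t)+s\qquad(t\in B),$$
and the perturbed measure lies in $\mathbf E$ only if $-s\in F(\mu,B)$.

By Lemma B.1, it remains to show that $F(\mu,B)$ is Lebesgue null for $\mu\in\mathbf Q$. Let $\lambda$ be the sum of the laws of $X$ and of all the $X_a$ under $\mu$. Put $z(t)=\bigl(\lambda(\alpha=a,\ u>t_a)\bigr)_a\in[0,k+1]^k$. Threshold sets within a group are nested, so
$$\|F(\mu,t)-F(\mu,t')\|_\infty\le\int|d_t-d_{t'}|\,d\lambda=\|z(t)-z(t')\|_1 .$$
Cover $[0,k+1]^k$ by $O(N^k)$ cubes of side $1/N$. It follows that $F(\mu,B)\subseteq\mathbb R^{2k}$ is covered by $O(N^k)$ cubes of side $O(1/N)$. Their total volume is $O(N^{-k})$, which tends to zero. ∎

*Proof of part 3.* Taking $A$ constant and independent $X_a\sim\rho_{\{\alpha=a,\,u>0\}}$ gives a fine distribution with $u(X)>0$ a.s. By Corollary B.1, almost every $\mu$ has $\mu(u(X)>0)>0$. Take such a $\mu$ that also satisfies the conclusion of Lemma B.4.

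Let $d$ be feasible, not patched, and not strongly Pareto dominated. By Proposition 1, $0<\mathbb E_\mu[d(X)]<1$ and $d$ is a.s. a threshold policy. As $d$ is not patched, some $d_t$ agrees with it a.s. at every $X_a$, and hence at $X$. By Lemma B.4, $d_t$ violates path-specific fairness, and so does $d$. ∎

## C. Proof of Proposition 2

### C.1 Conditioning on the Sign of the Utility

Let $\Gamma$ be as in Definition 5. The set $\{\mu\in\mathbf Q:\mu(W\in\Gamma)<b\}$ is nonempty and open in $\mathbf Q$. It contains $(1-\epsilon)\mu_*+\epsilon\mathbf Q$ for any member $\mu_*$ and small $\epsilon$, so it is not shy.

Under each $\mu$ in this set, the policy $\mathbf 1_{\omega\in\Gamma}$ is feasible. It satisfies conditional principal fairness, because $D$ is a.s. a function of $W$. It also equals $\mathbf 1_{u>0}$ a.s., so no policy has greater utility.

For an example meeting all the hypotheses, take $\mathcal X=\{0,1\}\times[-1,1]$, let $\alpha$ and $u$ be the two coordinates, and set $\mathcal U=\{u\}$ and $\omega=\mathbf 1_{u>0}$. ∎

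### C.2 Fairness by Patching

Let $\mathcal X=\{0,1\}\times\{0,1\}\times[1,2]\times[0,1]$, with coordinates $\alpha,\omega,u,\zeta$. Let $\mathcal U=\{u\}$ and $b=\frac12$. The hypotheses of part 3 hold. For $z\in(0,1]$, define a fine distribution $\mu_z$ by
$$X_a=(a,\ W,\ V_a,\ z\,\mathbf 1_{a\ne A}),$$
where $A,W$ are fair bits, $V_0,V_1$ are uniform on $[1,2]$, and all four are independent. Say that $\eta\in\mathbf Q$ *avoids* $z$ if $\eta(\zeta(X_a)=z)=0$ for both $a$.

Suppose $\eta$ avoids $z$, and let $\mu=\frac9{10}\mu_z+\frac1{10}\eta$. Let $m$ be a median of $u(X)$ under $\mu$, and put $\theta=\Pr(V_0>m)$. Then $|\theta-\frac12|\le\frac1{18}$. For constants $c_{a,w}\in[0,1]$, set
$$d(x)=\begin{cases}\mathbf 1_{u(x)>m}&\text{if }\zeta(x)\ne z,\\ c_{\alpha(x),\omega(x)}&\text{if }\zeta(x)=z.\end{cases}$$
Since $\zeta(X)\ne z$ a.s., $d$ maximizes utility among feasible policies. Moreover,
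$$\mathbb E_\mu\bigl[(d(X_a)-d(X))\mathbf 1_{W=w}\bigr]=\tfrac9{40}(c_{a,w}-\theta)+\tfrac1{10}e_{a,w},$$
where $e_{a,w}\in[-1,1]$ is the same expectation under $\eta$ and does not depend on the constants. The choice $c_{a,w}=\theta-\frac49e_{a,w}$ lies in $[0,1]$ and makes $d$ fair. So $\mu$ belongs to the set $\mathbf E$ of distributions admitting a feasible, fair policy that is not strongly Pareto dominated.

Suppose $\mathbf E$ were shy. Definition B.1 would give a probability measure that vanishes on all translates of $\mathbf E$ and has support $\frac9{10}\mu_*+\frac1{10}\mathbf C$, with $\mathbf C\subseteq\mathbf Q$ compact. Each $\eta$ avoids all but countably many $z$, avoiding $z$ is a closed condition, and $\mathbf C$ has a countable dense subset. So some $z$ is avoided by all of $\mathbf C$. The whole support then lies in $\mathbf E+\frac9{10}(\mu_*-\mu_z)$, a contradiction. ∎

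### C.3 When Patching Is Impossible

Let $\rho$ be the fine law in the hypothesis, and let $f_\mu$ be the $\rho$-density of $X$ under $\mu$. Put $\mathbf E=\{\mu\in\mathbf Q:\rho(f_\mu=0)>0\}$. Outside $\mathbf E$, every set that is null for $X$ is null for $\rho$, and hence for each $X_a$, so no policy is patched. It remains to show that $\mathbf E$ is shy. It is Borel, because $\rho(f_\mu=0)=\lim_n\int(1-nf_\mu)^+\,d\rho$ is a limit of continuous functions of $\mu$.

Let $\mu_0$ have independent coordinates, with $A$ uniform and $X_a\sim\rho(\,\cdot\mid\alpha=a)$. Then $f_{\mu_0}>0$ $\rho$-a.e. Obtain $\mu^+$ and $\mu^-$ by conditioning $\mu_0$ on $u(X)$ lying above and below a median. Put $\nu=\mu^+-\mu^-$ and $g=f_{\mu^+}-f_{\mu^-}$, so that $g\ne0$ $\rho$-a.e.

For $\mu\in\mathbf Q$, the values of $s$ with $\mu+s\nu\in\mathbf Q$ form an interval. At an interior point, $f_{\mu+s\nu}\pm\epsilon g\ge0$ for some $\epsilon>0$, so $f_{\mu+s\nu}\ge\epsilon|g|>0$ $\rho$-a.e. Only the endpoints can give elements of $\mathbf E$, and Lemma B.1 applies. ∎
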